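\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Hardness Proof for Minimal Achievable Quotas\\ in Multiwinner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Justified representation (JR) and its strengthenings EJR and EJR+ protect
groups of voters that reach the Hare quota. Once this quota is multiplied by a
factor $\alpha<1$, the axioms may become unsatisfiable. Becker and Frank proved
that, for every fixed rational $\alpha\in(0,1)$ and each of the three axioms, it
is NP-hard to decide whether a satisfying committee exists. We give a simpler
proof of this theorem. Like the original, it is a reduction from vertex cover,
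but it uses a single gadget: a block of voters for each edge. The proof also
shows that hardness persists when every voter approves at most two candidates.
\end{abstract}

% ---------------------------------------------------- %
\section{Introduction}
When $n$ voters elect $k$ candidates by approval ballots, proportionality
suggests that any $n/k$ voters who agree on a candidate should not be left
without a representative. This is the axiom of justified representation (JR).
The stronger axioms EJR and EJR+ grant more representatives to larger groups.
All three ignore a group that misses the quota $n/k$, however narrowly.
\citet{BF25} therefore replace the quota by $\alpha\cdot n/k$ and ask how small
$\alpha$ can be made in a given election.

Figure~\ref{fig:path} shows how a lower quota changes the task. For
$\alpha=1/2$, the groups $\{1,2,3\}$ and $\{4,5,6\}$ both reach the quota, but
there is only one seat. Electing the common candidate of either group leaves the
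other group unrepresented. The only solution is $y$, who has a supporter in
both. In other words, the committee has to be a vertex cover of the path with
edges $e=\{x,y\}$ and $f=\{y,z\}$. Our proof is this example, written for an
arbitrary graph.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[yscale=0.6,xscale=0.9]
  \foreach \i in {1,...,6} \node at (\i-0.5,-0.5) {$\i$};
  \draw[fill=orange!40] (0,0) rectangle (3,1);
  \draw[fill=violet!40] (3,0) rectangle (6,1);
  \draw[fill=teal!40] (0,1) rectangle (1,2);
  \draw[fill=teal!40] (2,1) rectangle (4,2);
  \draw[fill=teal!40] (5,1) rectangle (6,2);
  \node at (1.5,0.5) {$e$};
  \node at (4.5,0.5) {$f$};
  \node at (0.5,1.5) {$x$};
  \node at (3,1.5) {$y$};
  \node at (5.5,1.5) {$z$};
\end{tikzpicture}
\caption{An election with $n=6$ and $k=1$. Each column is the ballot of one
voter. For $\alpha=1/2$ the quota is $3$, and $\{y\}$ is the only committee
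satisfying $\alpha$-JR.}
\label{fig:path}
\end{figure}

\paragraph{Our Contributions}
We give a short proof of the main hardness theorem of
\citet[Theorem~5.2]{BF25}: for every fixed rational $\alpha\in(0,1)$, it is
NP-hard to decide whether $\alpha$-JR can be satisfied, and likewise for
$\alpha$-EJR and $\alpha$-EJR+. The only outside fact we use is the NP-hardness
of vertex cover. Our ballots have size at most two, whereas the problems are
easy for ballots of size at most one. Table~\ref{table:overview} compares the
two reductions. We do not revisit the other results of Becker and Frank, such as
those on specific voting rules and on restricted domains.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lp{4.3cm}p{4.3cm}@{}}
\toprule
 & \citet{BF25} & This paper\\
\midrule
Voters & five classes, one of them with empty ballots
       & one block per edge, and empty ballots\\
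Candidates & edges, $r$ copies of each vertex, and forced candidates
           & edges and vertices\\
Use of $\alpha<1$ & forced candidates & isolated edges added to the graph\\
Electing an edge & has to be ruled out & harmless\\
Ballot size & unbounded & at most two\\
\bottomrule
\end{tabular}
\caption{The two reductions from vertex cover, where $r$ is the size of the
cover sought.}
\label{table:overview}
\end{table}

% ---------------------------------------------------- %
\section{Related Work}
JR and EJR are due to \citet{ABC17}, and EJR+ is due to \citet{BP23}. All three
can be satisfied in polynomial time whenever $\alpha>k/(k+1)$ \citep{CE25}.

Our starting point is the proof of \citet{BF25}, and we keep several of its
ideas. Each edge becomes a candidate with exactly a quota of supporters. Empty
ballots adjust the number of voters. Seats spent on small, separate groups
exploit $\alpha<1$. Finally, the three axioms coincide because no candidate has
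two quotas of supporters. The difference lies in how the edges interact. In
their election, edges share supporters, so electing one edge also takes care of
others. They exclude this with selector voters and copies of the vertices, which
together with the forced candidates tie up every seat. We give each edge its own
supporters. Electing an edge is then never more useful than electing one of its
endpoints, and so the selectors, the copies, and the accounting of seats all
disappear. The price is a larger, though still polynomial, electorate.

Covering problems have been linked to proportionality before.
\citet{EFI22a} note that finding a smallest set of candidates that provides JR
is the set cover problem when $n=k$, and they extend the resulting hardness to
$n/k>1$. \citet{EFI22b} encode edge dominating sets by JR in order to show that
welfare is hard to approximate subject to this axiom. For ranked ballots,
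\citet{BBMP25} use hitting set to prove hardness of a quota-scaled version of
proportionality for solid coalitions, with $\alpha$ part of the input. Elections
in which JR, EJR, and EJR+ coincide also appear in the hardness proofs of
\citet{BGP25}. Lastly, \citet{NT26} obtain hardness with ballots of size two for
a different question, namely whether a given candidate belongs to some committee
in the Droop core.

% ---------------------------------------------------- %
\section{Preliminaries}
An \emph{election} consists of a set $N$ of $n\geq1$ voters, a set $C$ of
candidates, a ballot $A_v\subseteq C$ for each $v\in N$, and an integer $k$ with
$1\leq k\leq|C|$. The \emph{supporters} of a candidate $c$ form the set
$N_c=\{v\in N: c\in A_v\}$. A \emph{committee} is a set $W\subseteq C$ of size
$k$. A group of voters is \emph{unrepresented} if none of its members approves a
candidate in $W$. For $\alpha>0$, the \emph{quota} is $q=\alpha n/k$. We state
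the three axioms of \citet{BF25} together.

\begin{definition}[$\alpha$-JR, $\alpha$-EJR, $\alpha$-EJR+]
Let $W$ be a committee, and let $S\subseteq N$ and $\ell\in\{1,\dots,k\}$ be
such that
\[
  |S|\geq \ell q
  \qquad\text{and}\qquad
  |A_v\cap W|<\ell\ \text{ for all } v\in S.
\]
The pair $(S,\ell)$ is a \emph{violation} of
\begin{itemize}
\item $\alpha$-JR if $\ell=1$ and $\bigcap_{v\in S}A_v$ is nonempty,
\item $\alpha$-EJR if $\bigcap_{v\in S}A_v$ contains at least $\ell$ candidates,
\item $\alpha$-EJR+ if $\bigcap_{v\in S}A_v$ contains a candidate outside $W$.
\end{itemize}
The committee $W$ \emph{satisfies} an axiom if there is no violation of it.
\end{definition}

For $\Phi\in\{\text{JR},\text{EJR},\text{EJR+}\}$, the \emph{optimal
$\alpha$-value} $\alpha^*_\Phi$ of an election is the infimum of all $\alpha>0$
for which some committee satisfies $\alpha$-$\Phi$.

In \textsc{Vertex Cover}, we are given a simple graph $G=(V,E)$ with
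$E\neq\emptyset$ and an integer $k$ with $1\leq k\leq|V|$. The question is
whether some set of at most $k$ vertices, or equivalently of exactly $k$
vertices, meets every edge. This problem is NP-complete \citep{Karp72}.

% ---------------------------------------------------- %
\section{Hardness of Computing the Optimal $\alpha$-value}
The idea is to set the quota above every degree of the graph. Only edges can
then give rise to violations, while vertices can still prevent them.

\begin{theorem}\label{thm:main}
Fix a rational $\alpha\in(0,1)$ and
$\Phi\in\{\text{JR},\text{EJR},\text{EJR+}\}$. It is NP-hard to decide whether a
given election has a committee satisfying $\alpha$-$\Phi$, even if every voter
approves at most two candidates.
\end{theorem}

\begin{proof}
Let $(G,k)$ with $G=(V,E)$ be an instance of \textsc{Vertex Cover}. We may
assume that $k\geq\alpha|E|$. Indeed, adding an isolated edge to $G$ and $1$ to
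$k$ preserves the answer and raises $k-\alpha|E|$ by the constant $1-\alpha>0$,
so $O(|E|)$ such steps suffice. Now multiply the numerator and the denominator
of $\alpha$ by $|V|$ to write $\alpha=a/b$ with $a\geq|V|$.

\smallskip\noindent\textbf{Construction.}
The election has candidate set $V\cup E$, committee size $k$, and $n=bk$ voters,
so the quota is $a$. Since $a|E|\leq bk$, we can give each edge $e=\{x,y\}$ its
own \emph{block} of $a$ voters, disjoint from all other blocks. Every voter in
this block approves $e$, one of them also approves $x$, and another also
approves $y$. There are no further approvals. The construction takes polynomial
time, and every ballot has size at most two.

\smallskip\noindent\textbf{Claim.}
\emph{A committee $W$ violates $\alpha$-$\Phi$ if and only if some block is
unrepresented.}

\smallskip
If the block of $e$ is unrepresented, then $e\notin W$, and this block with
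$\ell=1$ is a violation of all three axioms. Conversely, in a violation
$(S,\ell)$ of any of them, $S$ consists of at least $\ell a$ supporters of one
candidate. A vertex $x$ has $\deg(x)<a$ supporters, and an edge is supported by
just the $a$ voters of its block. Hence $S$ is a block and $\ell=1$, which means
that $S$ is unrepresented. This proves the claim.

\smallskip
Thus $W$ satisfies $\alpha$-$\Phi$ if and only if
\[
  W\cap\{e,x,y\}\neq\emptyset\qquad\text{for every edge } e=\{x,y\}.
\]
A vertex cover of size $k$ is such a committee. Conversely, given such a
committee, replacing each edge in it by one of its endpoints yields a vertex
cover of size at most $k$.
\end{proof}

For completeness, we derive the consequences that \citet{BF25} draw from the
theorem.

\begin{corollary}
For every fixed rational $\alpha\in(0,1)$, the problem in
Theorem~\ref{thm:main} is NP-complete for JR and for EJR+. Computing
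$\alpha^*_\Phi$ is NP-hard for each of the three axioms.
\end{corollary}

\begin{proof}
To verify a committee $W$, check for each $c\notin W$ and each
$\ell\in\{1,\dots,k\}$ (only $\ell=1$ for JR) that fewer than $\ell q$ voters
$v\in N_c$ have $|A_v\cap W|<\ell$. This gives membership in NP.

For the second statement, note that $\alpha$ enters the definition of a
violation only through the weak inequality $\alpha\leq|S|k/(\ell n)$. There are
finitely many triples $(W,S,\ell)$. So, for $\alpha>0$, some committee satisfies
$\alpha$-$\Phi$ exactly when $\alpha>\alpha^*_\Phi$, and knowing $\alpha^*_\Phi$
decides the problem in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Remarks on the Ballots}
\paragraph{Empty ballots are not needed.}
We may give each voter outside the blocks a new candidate whom nobody else
approves. Such a candidate has $1<a$ supporters, so the claim is unaffected.
When passing from a committee to a vertex cover, we discard these candidates.

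\paragraph{Two approvals are needed, unless $\mathrm{P}=\mathrm{NP}$.}
Suppose that every ballot has size at most one. Then the common candidate of any
violation lies outside $W$: for EJR+ by definition, and for JR and EJR because
$\ell=1$. Conversely, the supporters of a candidate outside $W$ are
unrepresented. Each axiom therefore says exactly that $W$ contains all
candidates with at least $q$ supporters. It can be satisfied if and only if
there are at most $k$ such candidates.

% ---------------------------------------------------- %
\section{Conclusion}
For every fixed rational $\alpha\in(0,1)$, one block of voters per edge suffices
to express vertex cover by $\alpha$-JR, $\alpha$-EJR, and $\alpha$-EJR+. The
assumption $\alpha<1$ is used exactly once, to make room for the blocks: an
isolated edge brings one more seat and hence $b$ more voters, of whom its own
block takes only $a<b$. This surplus vanishes at $\alpha=1$, where all three
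axioms can always be satisfied.

\end{document}
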